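# A short proof of soundness and completeness for LPCMCI, with two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LPCMCI algorithm of Gerhardus and Runge learns a partial ancestral graph from time series with latent confounders. Its main guarantee is soundness and completeness under perfect independence tests. We give a simpler proof, which works with walks in the time series graph and imports only the moralization criterion for d-separation. We also show that the guarantee is false as printed: the algorithm can keep a false edge, and it can find a correct mark that its target graph lacks. After two small amendments we obtain the printed conclusion for all processes under the original assumptions. For the unamended algorithm we prove soundness, and recovery of every mark of the target, under a condition that the original proof uses tacitly.

## 1 Introduction

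The FCI algorithm [2, 3] settles all adjacencies before making its final orientations. LPCMCI [1] orients edges while false ones are still present, so that known ancestors can be added to later conditioning sets. This interleaving complicates the proof of its main guarantee, Theorem 2 of [1], according to which the oracle version returns a specified partial ancestral graph $\mathcal P$.

Our **main contribution** is a proof from six short lemmas. It argues directly in the time series graph and maintains the invariant that every stored separating set consists of ancestors of the separated pair. Our **second contribution** is a correction. Two counterexamples show that the theorem cannot be proved verbatim. We obtain its full conclusion after amending one search set and repeating the final orientation from scratch, and the same proof covers the unamended algorithm under the assumption implicit in [1]. **Outline:** Sec. 2 fixes the setting, Sec. 3 gives the results and counterexamples, and Sec. 4 compares the two proofs. The Supplementary Material (SM) contains the rules, the search sets and the proofs.

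## 2 Oracle causal discovery in a finite time window

### 2.1 Preliminaries

We make the assumptions of [1, Theorem 2]: a stationary structural process without causal cycles, a distribution faithful to its time series graph $\mathcal G$, no selection variables, and perfect test decisions. Thus $\mathcal G$ is a shift-invariant directed acyclic graph (DAG) with no edge pointing back in time, and a test reports independence exactly when d-separation holds in $\mathcal G$.

The words *separate* and *ancestor* always refer to $\mathcal G$. We write $an(\cdot)$ for the ancestors of the listed nodes and sets, these included. A separating set of $A,B$ contains neither of them. It is *ancestral* if it lies in $an(A,B)$.

Walks may repeat nodes. An inner occurrence of a node is a *collider* if both edges point into it, and a *non-collider* otherwise. A walk is *$S$-open* if none of its non-colliders is in $S$. We use the moralization criterion in the following form (see Sec. S3).

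**Proposition 1 (Lauritzen et al. [4]).** *A finite set $S$ not containing $A,B$ fails to separate them if and only if some $S$-open walk between them lies in $an(A,B,S)$.*

### 2.2 Existing proofs and ideas

The **original proof** [1] is the only one we know. It uses eleven lemmas, and imports the D-Sep theorem [2], the unshielded triple lemma of **RFCI** [5] and the theory of maximal ancestral graphs (MAGs) [6]. The removal of time-shifted edges comes from **SVAR-FCI** [7], and Gerhardus [8] studies the resulting stationarified MAGs. The correctness result for **TS-ICD** [9] concerns a different algorithm.

Our three graphical lemmas are walk versions of known facts. The restriction of separating sets to ancestors appears in Tian, Paz and Pearl [10], and part 2 of Lemma 1 is the core of the RFCI lemma. Inducing paths, discriminating paths and D-Sep sets come from [11, 2, 6]. The detour in Lemma 3 is familiar from Bayes-ball [12]. Reading orientation rules as deductions about ancestors, including a joint treatment of $\mathcal R9$ and $\mathcal R10$, is due to **Claassen and Heskes** [13].

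### 2.3 On time windows, soundness, and completeness

The *window* $W_s$ consists of the observed nodes at times $s-\tau_{\max},\dots,s$. Put $W=W_t$, and let $W_{AB}$ be the window that ends at the time of the later of $A$ and $B$. Two nodes of a window are *inseparable* in it if none of its subsets separates them.

The MAG $\mathcal M^0$ joins the pairs that are inseparable in $W$. An edge $A-B$ has a tail at $A$ if $A\in an(B)$, and a head otherwise. The graph $\mathcal M$ keeps an edge of $\mathcal M^0$ if all its shifts inside $W$ are edges too, that is, if its ends are inseparable in every window containing both. We call the edges of $\mathcal M$ *true* and all others *false*.

The target $\mathcal P$ of [1] is built on the skeleton of $\mathcal M$. One puts heads at the later ends of lagged edges and at unshielded colliders (rule $\mathcal R0$), then exhausts the FCI rules $\mathcal R1$–$\mathcal R4$ and $\mathcal R8$–$\mathcal R10$. Every mark is copied to all time shifts.

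The proof in [1] identifies test outcomes with m-separation in $\mathcal M$. However, the independencies are encoded by $\mathcal M^0$, and $\mathcal M$ can have more separations. We isolate what is needed of this identification. Let $\operatorname{DSep}(B,A,\mathcal H)$ consist of the nodes $V\ne B$ joined to $B$ by a path of $\mathcal H$ that lies in $an(A,B)\setminus\{A\}$ and has only colliders as inner nodes.

> **Condition (★).** If $B$ is at time $t$, $A$ is not adjacent to $B$ in $\mathcal M$, and neither is an ancestor of the other, then a subset of $\operatorname{DSep}(B,A,\mathcal M)$ separates them.

By Lemma 3 below, (★) holds whenever $\mathcal M=\mathcal M^0$. This includes the case $\tau_{\max}=0$ and every process for which the m-separations of $\mathcal M$ are independencies.

### 2.4 Motivational example

Take $\tau_{\max}=1$. Let $\mathcal G$ consist of the disjoint time shifts of
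$$U\to X\to A,\qquad U\to Z\to Y\to B,\qquad X\leftarrow L\to B,\qquad Y\leftarrow L'\to A. \tag{1}$$
Each letter belongs to its own series, and only $L,L'$ are latent. The node $U$ is at time $t-2$, $B$ is at time $t$, and all others are at time $t-1$. Generic linear Gaussian coefficients give a faithful stationary process [2].

A separating set of $A,B$ must contain $X$ and $Y$. This opens the path
$$A\leftarrow L'\to Y\leftarrow Z\leftarrow U\to X\leftarrow L\to B.$$
As $U\notin W$, a subset of $W$ separates $A$ and $B$ exactly when it contains $X,Y,Z$. In $\mathcal M^0$ the node $Z$ is reached by $B\leftrightarrow X\leftrightarrow Z$. But $X\leftrightarrow Z$ is absent from $\mathcal M$, because $U\in W_{XZ}$ separates its ends. So (★) fails.

## 3 Correctness of LPCMCI through open walks

### 3.1 Separation in the time series graph

Two distinct nodes $A,B$ of a window $O$ are *linked in $O$* if some $O$-open walk between them lies in $an(A,B)$.

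**Lemma 1 (Separating sets).**

**1.)** *If $S$ separates $A,C$, so does every finite $Z$ with $S\cap an(A,C,Z)\subseteq Z\subseteq an(A,C,S)\setminus\{A,C\}$. In particular, one may add ancestors of $A,C$ to $S$, or delete all non-ancestors.*

**2.)** *If $S$ separates $A,C$ and $B\in an(A,C)\setminus(S\cup\{A,C\})$, then $S$ separates $B$ from $A$ or from $C$.*

**3.)** *Two nodes are inseparable in a window if and only if they are linked in it. An edge $A-B$ is true if and only if $A,B$ are inseparable in $W_{AB}$.*

**Lemma 2 (Triples and discriminating paths).** *Let $A=V_0,V_1,\dots,V_m,B,C$, with $m\ge0$, be a path in $\mathcal M$ on which $V_1,\dots,V_m$ are colliders and ancestors of $C$. A separating set $S\subseteq W_{AC}$ of $A,C$ contains $B$ if and only if $B$ is a non-collider on the path.*

**Lemma 3 (A canonical separating set).** *Let $B$ be at time $t$ and not adjacent to $A$ in $\mathcal M$. Then some $\mathcal D\subseteq\operatorname{DSep}(B,A,\mathcal M^0)$ separates $A,B$. If $A\in an(B)$, then $\mathcal D$ consists of parents of $B$ in $\mathcal M$.*

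### 3.2 Middle marks and valid states

LPCMCI maintains a graph $\mathcal C$ on $W$, with edge types $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!-\!\circ$, together with stored separating sets. Every update is copied to all time shifts.

Each edge also has a middle mark. We call an edge with empty middle mark *confirmed*, and read the other middle marks as *flags*. For $A<B$ in the total order of [1], 'L' is a flag at $A$, 'R' a flag at $B$, '!' both, and '?' neither.

**Definition 1 (Valid states).** A state is *valid* if the following hold.

* **(I1)** A tail at $A$ on $A-B$ implies $A\in an(B)$, and a head at $A$ implies $A\notin an(B)$.
* **(I2)** Every non-adjacent pair $A,B$ has a stored set. All its stored sets are ancestral separating sets in $W_{AB}$.
* **(I3)** An edge $A-B$ is true if it is confirmed, or if it is flagged at $B$ and $A\in an(B)$.

These claims are shift-invariant. By (I2), a valid $\mathcal C$ contains all true edges.

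### 3.3 Orientation rules

The rules are listed in Sec. S1. Some of them run tests and can remove edges.

**Lemma 4 (Orientation).** *The orientation phase of LPCMCI preserves validity.*

### 3.4 The removal phases and the theorem

LPCMCI starts from the complete graph, in which each lagged edge has a head at its later end and a flag at its earlier end. It runs the *ancestral phase* $k+1$ times, re-initializing in between but keeping the orientations of directed edges. It then runs the *non-ancestral phase*. These phases are Algorithms S2 and S3 of [1].

Both proceed in *sweeps* over the adjacent pairs with a node at time $t$. Each sweep has a level $p$, initially $0$. To search *side $B$* of a pair $A,B$, the algorithm takes a *pool* $Q$ and a *default set* $F$, both in $W\setminus\{A,B\}$. It tests $T\cup F$ for the sets $T\subseteq Q\setminus F$ of size $p$. At the first independence it stores that set and schedules the edge for removal within the sweep. The side is *exhausted* if $|Q\setminus F|<p$.

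* The **ancestral phase** searches the unflagged sides of unconfirmed edges. Here $Q=apds(B,A)$, and $F$ consists of the parents of $A,B$ in $\mathcal C$. An exhausted side is flagged.
* The **non-ancestral phase** searches those sides of unconfirmed edges that are at time $t$. Here $Q=napds(B,A)$, and $F$ also contains the former parents that lie in $Q$. An edge with an exhausted side is confirmed.

After a sweep with removals, orientation is run and $p$ returns to $0$. Otherwise $p$ increases by one. When nothing is left to search, the phase ends with an orientation using all rules. Sec. S2 defines both pools and our amended pool $napds^+$.

**Lemma 5 (Search).** *Suppose all states so far were valid and a side is searched at level $p$. Then no ancestral separating set $Z\subseteq Q\cup F$ of the pair has $|Z\setminus F|<p$.*

**Lemma 6 (Pools).** *In a valid state, let $B$ be at time $t$ and not adjacent to $A$ in $\mathcal M$.*

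**1.)** *If $A\in an(B)$, then $apds(B,A)$ contains an ancestral separating set.*

**2.)** *If neither node is an ancestor of the other, then $napds^+(B,A)$ contains one. So does $napds(B,A)$ if (★) holds and rule $\mathcal R0'a$ proposes no change.*

**Theorem 1 (Soundness and completeness).** *Make the assumptions of Sec. 2.1, with any $k$ and $\tau_{\max}$. Run LPCMCI with $napds^+$ in place of $napds$ on an arbitrary process, or run it unamended on a process satisfying (★). Then it terminates, and:*

**1.)** *The output has the adjacencies of $\mathcal M$, and all its heads and tails agree with $\mathcal M$.*

**2.)** *The output has every head and tail of $\mathcal P$.*

**3.)** *If its end marks are reset and oriented as in Sec. 2.3, with the stored sets deciding $\mathcal R0$ and $\mathcal R4$, the result is exactly $\mathcal P$.*

### 3.5 Back to the motivational example

Neither amendment can be dropped. We take $k=0$ in both examples.

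**The unamended algorithm keeps a false edge.** In (1), level $0$ removes exactly the edges between different components, and no tail is found. Level $1$ removes $Z-B$ (separated by $Y$), $Z-A$ and $U-A$ (by $X$), $U-Y$ (by $Z$), and $X-Z$ and $X-Y$ (by $U$). The only false edge left is $A-B$. By the proof of Theorem 1, the state stays valid until that edge is confirmed.

Within $W$, the only neighbour of $Z$ is now $Y$. Hence $Z$ is in no default set or $apds$ pool of $A,B$. The only path from $B$ to $Z$ avoiding $A$ is $B,Y,Z$. This is an unshielded non-collider, so $Z\notin napds(B,A)$. The pool $napds(A,B)$ is not searched, as $A$ is not at time $t$. Finally, $A-B$ lies in no unshielded triple, so no rule tests it. The false edge therefore appears in the output.

**The output can have more marks than $\mathcal P$.** Take $\tau_{\max}=2$, no latent series, and the shifts of
$$A_{t-2}\leftarrow U_{t-3}\to B_{t-1},\qquad A_{t-2}\leftarrow U'_{t-3}\to B_{t-1},\qquad B_{t-1}\to C_t .$$
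Here (★) holds, since the parents of the node at time $t$ separate each relevant pair. Level $0$ yields no tails. Level $1$ removes $A_{t-2}-C_t$ with the set $\{B_{t-1}\}$. It keeps $A_{t-2}\circ\!\!\to B_{t-1}$, whose removal needs two conditions. Rule $\mathcal R1'$ then orients $B_{t-1}\to C_t$, which is correct. In $\mathcal M$, however, neither copy of this edge touches another edge. So $\mathcal P$ has $B_{t-1}\circ\!\!\to C_t$.

## 4 Discussion and future work

The **strength** of the proof is that it needs little machinery.

| Step | In [1] | Here |
|---|---|---|
| Changing a separating set | Two lemmas with case analyses of paths | One sentence |
| Weak minimality | Two definitions and a five-part lemma | The inclusion in (I2) |
| Locating separating sets | The quoted D-Sep theorem and a four-part lemma | Lemma 3, proved directly |
| Collider rules | Four arguments and a quoted RFCI lemma | One argument |
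| Removal phases | A lemma for each phase | Lemma 5 for both |

We also settle two points that the original proof passes over. One is that the majority vote is safe while false edges remain. The other is that early marks cannot obstruct the marks of $\mathcal P$.

A **limitation**, shared with [1], is that completeness is relative to $\mathcal P$ and not to all identifiable marks. Our counterexamples concern the published pseudocode, and we have not run them in software. **Future work** could measure the finite-sample cost of $napds^+$, and decide whether the reset is redundant when $\mathcal M=\mathcal M^0$.

# Supplementary material

## S1 The orientation rules

We restate what is needed from [1, Secs. S4 and S5]. The symbol $\ast$ stands for any end mark. A triple of consecutive nodes is *unshielded* if its outer nodes are non-adjacent. A path is *uncovered* if all its triples are unshielded. It is *potentially directed* if no edge has a head at the end nearer to the start.

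**Queries.** The conditions "$B\in S_{AC}$" and "$B\notin S_{AC}$" require a majority in a vote. The *voters* are the stored sets of $A,C$ and all separating sets $T\cup F$, where $F$ consists of the parents of $A,C$ in $\mathcal C$, and $T\subseteq apds(A,C)$ or $T\subseteq apds(C,A)$. In a valid state all voters lie in $W_{AC}$. As an exception, "$B\in S_{AC}$" is decided by the stored sets alone unless $A-B$ and $B-C$ are confirmed edges. Where [1] also asks that a stored set be weakly minimal, this holds by definition for an ancestral set.

* **APR** confirms $A\to B$ if it is flagged at $B$. **MMR** flags $A\ast\!\!\to B$ at $A$.
* **$\mathcal R0'a$–$d$** act on unshielded triples $A,B,C$ with $B\notin S_{AC}$. Each variant puts a head at $B$ on $B-C$ only if that mark is not a tail, $A-B$ *passes* (see below), and $B-C$ passes or is flagged at $C$. Variant $a$ puts both heads whenever both edges pass and neither has a tail at $B$.
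* **$\mathcal R1'$** orients $B\to C$ if $A\ast\!\!\to B\circ\!\!-\!\ast\, C$ is unshielded and $B\in S_{AC}$.
* **$\mathcal R2'$** puts a head at $C$ on $A-C$ if $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$.
* **$\mathcal R3'$** puts a head at $B$ on $D-B$ if $A\ast\!\!\to B\leftarrow\!\!\ast\, C$ is unshielded, $A-D$ and $C-D$ have circles at $D$, and $D\in S_{AC}$.
* **$\mathcal R4$** is the standard FCI rule, acting on confirmed edges. Take a path $A,V_1,\dots,V_m,B,C$ with $m\ge1$ and non-adjacent ends, whose $V_i$ are colliders and parents of $C$, and with a circle at $B$ on $B-C$. The rule orients $B\to C$ if $B\in S_{AC}$, and $V_m\leftrightarrow B\leftrightarrow C$ if $B\notin S_{AC}$.
* **$\mathcal R8'$** orients $A\circ\!\!-\!\ast\, C$ as $A\to C$ if $A\to B\to C$.
* **$\mathcal R9'$ and $\mathcal R10'$** orient $A\circ\!\!\to D$ as $A\to D$. The first needs an uncovered potentially directed path $A,E,\dots,D$ with $D,A,E$ unshielded. The second needs two such paths $A,E,\dots$ and $A,E',\dots$ that end at parents of $D$, with $E,A,E'$ unshielded. Both require $Y\in S_{XZ}$ for each unshielded triple $X,Y,Z$ just specified. For some of these triples a tail at $Y$ is accepted instead.

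For $E\in\{A,C\}$, the edge $B-E$ *passes* if it is confirmed, or if $B,E$ test dependent given
$$\big((S\cup pa(\{B,E\},\mathcal C))\cap W_{BE}\big)\setminus\{B,E\} \tag{S1}$$
for each stored set $S$ of $A,C$. This fixes two details left implicit in [1]: tests respect the maximal lag, and all stored sets are used. An edge that tests independent is removed. Its separating set is *pruned* before being stored: single nodes not known to be ancestors are dropped for as long as some can be dropped without losing separation.

An orientation phase runs through a list of rules and restarts after each change. The sweeps of the ancestral phase use a list without $\mathcal R0'$, $\mathcal R3'$ and $\mathcal R4$, and orient lagged edges only. All other calls use the full list, in which $\mathcal R1'$ precedes $\mathcal R0'a$–$d$.

The FCI rules that define $\mathcal P$ have the same patterns without the queries, with $\mathcal R4$ deciding by whether $B$ is a collider in $\mathcal M$.

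## S2 Definition of the pools

The pool $apds(B,A)$ consists of the neighbours $V\ne A$ of $B$ with no head at $V$. These are never later than $B$, since lagged edges have heads at their later ends.

The pool $napds(B,A)$ of [1] consists of the members of $apds(B,A)$ that are not children of $A$ in $\mathcal C$, and of the last nodes of all paths $B,V_1,\dots,V_n$ in $\mathcal C$ such that:

* *i)* no node other than $V_n$ has a tail on the path;
* *ii)* every unshielded triple on the path is marked as a collider;
* *iii)* the path avoids $A$;
* *iv)* $V_1$ is not later than $A$, and there is no edge $A\ast\!\!\to V_1$;
* *v)* no $V_i$ with $i\ge2$ is a child of $A$ or $B$, receives heads from both, or is later than both.

Because [1] requires $\mathcal R0'a$ to be exhausted before these pools are computed, we read them from the graph at the start of the sweep.

**The amended pool** $napds^+(B,A)$ differs in two ways. First, a path may also step between non-adjacent nodes none of whose stored sets lies in $W$. Such a step carries no marks. Second, *ii)* is replaced by:

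* *ii⁺)* if the two neighbours of an inner node on the path are non-adjacent in $\mathcal C$, the node is in none of their stored sets.

Computing this pool takes no further tests. In example (1) it admits the path $B,X,Z$.

## S3 Proofs

**On the form of Proposition 1.** The criterion of [4] says that, in a finite DAG, $S$ fails to separate $A,B$ exactly when a path avoiding $S$ joins them in the moral graph of $an(A,B,S)$. That graph joins two nodes if they are adjacent or have a common child in this set. Inserting the common children turns such a path into an $S$-open walk. Deleting the colliders of an $S$-open walk gives a moral walk avoiding $S$. The statement extends to $\mathcal G$, because d-connection and the existence of such a walk are both witnessed by finite subgraphs.

**Proof of Lemma 1.** **1.)** A $Z$-open walk in $an(A,C,Z)$ is $S$-open and lies in $an(A,C,S)$.

**2.)** Otherwise there are $S$-open walks from $A$ to $B$ and from $B$ to $C$ in $an(A,C,S)$. Their concatenation is $S$-open because $B\notin S$.

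**3.)** A walk linking $A,B$ in $O$ is $S$-open for every $S\subseteq O$. Conversely, if $S=(O\cap an(A,B))\setminus\{A,B\}$ does not separate, there is an $S$-open walk in $an(A,B)$. A shortest one meets $A,B$ only at its ends, so it is $O$-open. Finally, every window containing $A,B$ meets $an(A,B)$ only inside $W_{AB}$. So a link in $W_{AB}$ is a link in all these windows. ∎

**Proof of Lemma 2.** Suppose $B$ is a collider in $S$ or a non-collider outside $S$. In either case the whole path lies in $an(A,C,S)$, and hence in $W_{AC}$. Replace each edge $V-V'$ by a walk linking its ends in $W_{AC}$. If the edge has a head at $V$, this walk points into $V$, since $V$ has no child in $an(V,V')$. Colliders of the path thus remain colliders. The concatenated walk is $S$-open and lies in $an(A,C,S)$, a contradiction. ∎

**Proof of Lemma 3.** Let $\mathcal D$ consist of the nodes of $W\setminus\{B\}$ reached from $B$ by a $W$-open walk in $an(A,B)$. As $W=W_{AB}$, Lemma 1 gives $A\notin\mathcal D$. So any walk from $B$ to $A$ in $an(A,B)$, started at its last visit to $B$, has a non-collider in $W$. The first of these is in $\mathcal D$. Hence $\mathcal D$ separates $A,B$.

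Let $V\in\mathcal D$. If $A\in an(B)$, the walk to $V$ lies in $an(B)$. It therefore links $V$ and $B$ in $W$, and $V\to B$ is true.

In general, modify the walk at each collider outside $W$: follow a directed path towards $A$ or $B$ up to its first node in $W$, and return the same way. The walk stays $W$-open, so it avoids $A$, and all its colliders are now in $W$. Cut it at every collider. Each piece has no collider and so lies in the ancestors of its two ends.

While some cut node is an ancestor of a neighbouring cut node or end node, undo that cut. The merged piece again lies in the ancestors of its ends. When this stops, the pieces link their ends in $W$, and the ends form a walk in $\mathcal M^0$ whose inner nodes are all colliders. Deleting closed subwalks shows $V\in\operatorname{DSep}(B,A,\mathcal M^0)$. ∎

**Proof of Lemma 4.** *Deductions about ancestors.* APR and MMR follow from Definition 1, and $\mathcal R2'$ and $\mathcal R8'$ from transitivity. On an unshielded triple, the answer "$B\in S_{AC}$" implies $B\in an(A,C)$, by (I2) or, for confirmed edges, by Lemma 2. This proves $\mathcal R1'$. It also proves $\mathcal R3'$, where $D\in an(A,C)$ and $B\notin an(A,C)$ give $B\notin an(D)$.

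In $\mathcal R9'$ and $\mathcal R10'$ the pattern forms a closed walk $D,\dots,A,\dots,D$ on which every inner node is an ancestor of a neighbour. Step from $A$ to such a neighbour and repeat. Acyclicity forbids turning back, so we reach $D$, and $A\in an(D)$.

In $\mathcal R4$, Lemma 2 shows that every voter contains $B$ exactly when $B\in an(V_m,C)=an(C)$. This justifies the marks at $B$. The head at $C$ is correct because $V_m\in an(C)\setminus an(B)$.

*Collider rules.* Suppose a variant of $\mathcal R0'$ puts a head at $B$ on $B-C$ although $B\in an(C)$. Then $B\in W_{AC}$, and by (I3) each of the two edges is true or has tested dependent. If a stored set $S$ omitted $B$, it would separate $B$ from some $E\in\{A,C\}$ by part 2 of Lemma 1. Then $B-E$ is false. Moreover, (S1) arises from $S$ by deleting the nodes later than both $B,E$ and adding ancestors of $B,E$. It separates by part 1 of Lemma 1, so $B-E$ did not test dependent either. Hence all stored sets contain $B$.

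It remains to consider the vote. The mark at $B$ on $B-C$ must be a circle. If $A\ast\!\!\to B$, then $\mathcal R1'$ would have fired first, its query being settled by the stored sets or by Lemma 2. Otherwise $B$ lies in both $apds$ pools. Adding $B$ then maps the voters without $B$ injectively to voters with $B$, so "$B\notin S_{AC}$" has no majority. Both cases are contradictory.

*Removals.* If a separating set contains non-ancestors of its pair, choose one with no proper descendant in the set. It can be dropped by part 1 of Lemma 1. So pruning ends with an ancestral set, as (I2) requires.

All proposed marks are correct, so no conflicts arise. ∎

**Proof of Lemma 5.** The preceding sweeps of levels $0,\dots,p-1$ removed nothing and triggered no orientation. They therefore searched this side with one pool $Q_0$ and one default set $F_0\subseteq an(A,B)$. Removals in the current sweep can only shrink these sets, so $Q\subseteq Q_0$ and $F\subseteq F_0$. If $Z$ existed, $Z\cup F_0$ would have been tested at level $|Z\setminus F_0|<p$. It separates by Lemma 1, so the edge would already be gone. ∎

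**Proof of Lemma 6.** **1.)** By validity, $apds(B,A)$ contains all parents of $B$ in $\mathcal M$. Apply Lemma 3.

**2.)** Let $B,V_1,\dots,V_n$ witness $V_n\in\operatorname{DSep}(B,A,\mathcal M^0)$. By Lemma 3 it suffices to show $V_n\in napds^+(B,A)$. Each $V_i$ is an ancestor of $A$ or $B$. It is a descendant of neither, since neither is an ancestor of the other.

If $V_1\in an(B)$, then $V_1$ is no collider and $n=1$. The edge $V_1\to B$ is true because $B$ is at time $t$. So $V_1$ lies in $apds(B,A)$ and is not a child of $A$.

Otherwise $V_1\in an(A)$. Condition *iii)* holds by definition, and (I1) with time order gives *i)*, *iv)* and *v)*. Consecutive nodes are inseparable in $W$, so every step is allowed. An inner node is an ancestor of neither neighbour, so (I2) gives *ii⁺)*.

Under (★) we need only consider paths in $\mathcal M$. Their edges are in $\mathcal C$ and pass. By Lemma 2 no voter contains the middle node of one of their unshielded triples. So $\mathcal R0'a$ has marked these triples as colliders, which is *ii)*. ∎

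**Proof of Theorem 1.** **Validity.** The initial state is valid, re-initialization keeps only correct marks, and Lemma 4 covers orientation. Suppose a sweep finds a separating set $T\cup F$. Its intersection with $an(A,B)$ also separates and contains $F$. By Lemma 5 this intersection is all of $T\cup F$, so (I2) is preserved.

If side $B$ is exhausted, Lemma 5 shows that its pool contains no ancestral separating set. In the ancestral phase, part 1 of Lemma 6 then shows that the edge is true or $A\notin an(B)$. This justifies the flag. In the non-ancestral phase the edge has both flags. If it were false, neither end would be an ancestor of the other, contradicting part 2 of Lemma 6. This justifies the confirmation, and is the only step that needs $napds^+$ or (★).

**Termination and soundness.** Each change made by a rule removes an edge, replaces a circle or advances a middle mark, so orientation terminates. Each sweep removes an edge or raises $p$, and every side is exhausted once $p>|W|$. At the end all edges are confirmed, and validity gives part 1.

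**Completeness.** No rule changes the final $\mathcal C$, and by Lemma 2 all queries are answered according to $\mathcal M$. Two facts follow.

* **(a)** Unshielded colliders of $\mathcal M$ are marked. If $X,Y,Z$ is an unshielded non-collider and $X\ast\!\!\to Y$ in $\mathcal C$, then $Y\to Z$.
* **(b)** An edge joining the first node $X$ and the last node $Z$ of a directed path in $\mathcal C$ is $X\to Z$.

For (b), induct on the length, with $\mathcal R8'$ covering length two. Any other chord is directed by induction and shortens the path. If there is none, (a) puts a head at $Z$ and $\mathcal R9'$ puts the tail at $X$.

Now follow the construction of $\mathcal P$. Its initial heads are in $\mathcal C$, which is also shift-invariant. Consider a later step, assuming all earlier marks are in $\mathcal C$. The unshielded triples that its primed rule would query are non-colliders, since $\mathcal R0$ left them unmarked. The new marks are thus correct, as in Lemma 4, so $\mathcal C$ does not contradict them. If the premise still held in $\mathcal C$, the primed rule would fire. Additional marks of $\mathcal C$ can spoil the premise without directly supplying the conclusion only in the following ways.

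* In $\mathcal R3$, a circle at $D$ is gone. By (a) one of the two marks at $D$ is a tail, and $\mathcal R2'$ gives the head at $B$.
* In $\mathcal R4$, the circle at $B$ has become a head. Then $\mathcal R2'$ gives the other two heads, from $V_m\to C\ast\!\!\to B$ and $B\ast\!\!\to V_m\to C$.
* In $\mathcal R9$ or $\mathcal R10$, a path has acquired a head pointing towards $A$. By (a) this propagates back to $A$ and onwards along the closed walk. We obtain a directed path from $A$ to $D$, and (b) gives $A\to D$.

This proves part 2. For part 3, the skeleton is that of $\mathcal M$, and by (I2) and Lemma 2 the stored sets decide $\mathcal R0$ and $\mathcal R4$ as $\mathcal M$ does. The repeated orientation is therefore the construction of $\mathcal P$. ∎
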